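# Universal Limits to the Control of Fat Tails under Nondegenerate Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swimmer in a chaotic flow may be able to push in only some directions. With this example in mind, we ask how many time-averaged moments of a linear system with additive and multiplicative noise can be kept finite by causal control of unrestricted effort. The system has $d\ge2$ states and $m$ inputs. The multiplicative noise excites all matrices, or all traceless ones. It is either white (order $k=0$) or a stationary, possibly non-Gaussian, diffusion of order $k\ge1$. We prove that all moments can be stabilized if and only if $n=d-m(k+1)\le0$. If $n=1$ or $2$, then however unstable the system is, feedback stabilizes every moment of order below $2$ for white noise and below $1$ for colored noise. For isotropic noise these guarantees are sharp, and when $n\ge3$ a sufficiently unstable system escapes to infinity under every control. The best exponent that can be guaranteed is then $0$, $1$, $2$ or $\infty$. For white noise we also complete the classification without isotropy.

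## I. Introduction

The control theory of multiplicative noise is mostly a theory of second moments. Mean-square stabilizability under white noise goes back to Wonham [1] and to Willems and Willems [2]. Algebraic tests for mean-square controllability of constant-coefficient Itô systems were given in [3] and recently completed in [4]. For random coefficients, $L^p$ controllability has been reduced to observability inequalities [5]. Limits for general moments are known for scalar discrete-time systems with a random actuator [6].

Multiplicative noise, however, produces algebraic tails [7]. Chertkov [8] estimated these tails under linear feedback and proposed mean-$q$-power (M$q$P) stability as the design criterion. He also argued that, for slow control, a general noise may be replaced by a white Gaussian one. His swimmer, studied further in [9], is fully actuated, so enough gain yields any exponent. This leaves open how thin the tail can be made when inputs are few and the feedback is arbitrary, and which features of the noise then matter.

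We address these questions for the nondegenerate noises of Section II, with no bound on control effort. Let $q^*(M)$ be the supremum of the orders of the moments that can be stabilized when the mean dynamic matrix is $M$, and let $n=d-m(k+1)$. Our contributions are the following.

(1) *Removal of fat tails.* For every $M$, we have $q^*(M)=\infty$ if and only if $n\le0$. In that case one feedback gives both the state and the control stretched-exponential tail bounds.

(2) *Universal exponents.* For isotropic noise, the guaranteed exponent $\inf_M q^*(M)$ takes the values below. It does not depend on the intensity of the noise or on the drift of the diffusion that generates it.

| | white noise | colored noise |
|---|---|---|
| $n\le0$ | $\infty$ | $\infty$ |
| $n=1,2$ | $2$ | $1$ |
| $n\ge3$ | $0$ | $0$ |

(3) *White noise of any nondegenerate covariance.* The guaranteed exponent is $0$, $2$ or $\infty$, and we give the criterion. If $n=1,2$, every system that is not mean-square stabilizable has $q^*(M)=2$ exactly. A swimmer with one thrust direction in the three-dimensional Batchelor–Kraichnan flow is an example, and there linear feedback stabilizes no moment at all.

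Our controllers see only the state. The impossibility results also cover controllers that see the noise.

Several tools are borrowed. The matrix $K$ below is that of Silverman and Meadows [10]. Stabilization by strong noise is classical [11], [12], and our version resembles the doubling strategies of finance [13]. The cheap pulses come from the degeneracy of Sobolev spaces with exponent below one [14]. The determinant computation is the one known for Wishart processes [15]. The link between Bellman equations and controlled recurrence is taken from [16]. To our knowledge, the threshold in (1) and the classifications in (2) and (3) are new.

Section II sets up the model. Section III builds the controllers, and Section IV proves the limits. Section V treats white noise with $n\ge3$. Section VI assembles the results and returns to the swimmers.

## II. Basic Dynamic Model

The state $x\in\mathbb R^d$, $d\ge2$, obeys

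$$dx=(Mx+Bu)\,dt+\sigma x\,dt+d\xi. \tag{1}$$

Here $M$ is constant, $B$ is $d\times m$ of rank $m\ge1$, and $\xi$ is a standard Brownian motion. After a rotation of the state and a linear change of inputs, $B=\binom{0}{I_m}$. We write $x=(y,v)$, with $v\in\mathbb R^m$ the actuated part.

### A. The noise

Let $\mathcal S$ be the space of all real $d\times d$ matrices, or of all traceless ones. Let $N$ be a Brownian motion in $\mathcal S$, independent of $\xi$, with covariance nondegenerate on $\mathcal S$. We consider two models.

- *White noise*, $k=0$: $\sigma\,dt=dN$ in the Itô sense. The Stratonovich reading only changes $M$.
- *Colored noise of order $k\ge1$*: $J=(\sigma,\dot\sigma,\dots,\sigma^{(k-1)})\in\mathcal S^k$ is a stationary solution of

$$d\sigma^{(k-1)}=f(J)\,dt+dN, \tag{2}$$

where $f$ is globally Lipschitz and $\mathbb E e^{c|J|}<\infty$ for some $c>0$.

Ornstein–Uhlenbeck noise has order $1$. For $k=0$ the variable $J$ is absent.

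We use two standard facts about Eq. (2). By Gronwall's inequality, the supremum and the $\frac13$-Hölder seminorm of $J$ on a bounded interval have exponential tails. By Girsanov's theorem [17, Cor. 3.5.16], the transition laws of $J$ are equivalent to Lebesgue measure, so $J$ is ergodic.

No rank-one matrix is orthogonal to $\mathcal S$. Therefore

$$\mathbb E\,(p^TN(1)x)^2\ge c|p|^2|x|^2\qquad(p,x\in\mathbb R^d). \tag{3}$$

Let $N_b$ be the upper right $(d-m)\times m$ block of $N$, and let $X$ be an independent copy of $N_b(1)$. The noise is *isotropic* if

$$\mathbb E\,N_{ij}(1)N_{pl}(1)=\alpha\,\delta_{ip}\delta_{jl}+\alpha'\delta_{ij}\delta_{pl}+\alpha''\delta_{il}\delta_{jp}. \tag{4}$$

The entries of $X$ are then independent with variance $\alpha$. This is the only consequence of isotropy that we use. It places no restriction on $M$ or $f$.

### B. The optimal exponent

Fix a filtration in which $(N,\xi)$ is a Brownian motion and $J$ is adapted. A *control* is a progressively measurable $u$ with locally integrable paths. A *state feedback* is a control that depends only on time and on the past of $x$.

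We use the criterion of [8] in time-averaged form. A control is *M$q$P-stable* if

$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E|x(t)|^q\,dt<\infty.$$

Let $q^*(M)$ be the supremum of the $q>0$ for which such a control exists, with $\sup\emptyset=0$. The initial state is deterministic, and none of our bounds on $q^*$ depends on it. Throughout,

$$n=d-m(k+1).$$

For an Itô process $V$, we write $\operatorname{dr}V$ for its drift and $(\operatorname{vol}V)^2$ for the rate of its quadratic variation. Matrix norms and inner products are Frobenius. The constants $c,C>0$ may change from line to line.

### C. Swimmers

In the example of [8], $x$ is the separation between an active and a passive swimmer, $\sigma$ is the traceless velocity gradient, and $M$ is the mean gradient. We allow thrust in $m$ fixed directions. The Batchelor–Kraichnan flow is the white noise with $\alpha=(d+1)D$ and $\alpha'=\alpha''=-D$ in Eq. (4), where $D>0$.

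## III. Control by Short Pulses

### A. Shifts, kicks and probes

Put $A=M+\sigma$. For $k=0$, read $A\,dt$ as $M\,dt+dN$. Define

$$B_0=B,\qquad B_{j+1}=AB_j-\dot B_j\quad(j<k),\qquad K=[B_0,\dots,B_k].$$

For $j\ge1$, the matrix $B_j$ equals $(-1)^{j-1}A^{(j-1)}B$ plus a polynomial in lower derivatives of $A$. Hence $K$ is a polynomial in $J$, and

$$AB_k\,dt-dB_k=\beta\,dt+(-1)^k\,dN\,B,$$

where $\beta$ is a continuous function of $J$.

Take nonnegative $\chi,\psi\in C_c^\infty(0,h)$ with $\int\chi=\int\psi^2=1$. Time is counted from the start of the pulse.

The *shift* by $p=(p_0,\dots,p_k)\in\mathbb R^{m(k+1)}$ is the input $u=\sum_jp_j\chi^{(j)}$. Put $\tilde x=x-\sum_{0\le i<j\le k}B_ip_j\chi^{(j-1-i)}$. The recursion for $B_j$ makes the derivative of this sum telescope, and

$$d\tilde x=A\tilde x\,dt+d\xi+Kp\,\chi\,dt. \tag{5}$$

The *kick* by $e\in\mathbb R^m$ is the input $u=e\psi^{(k+1)}$. With $\tilde x=x-\sum_{i=0}^kB_ie\,\psi^{(k-i)}$, the same computation gives

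$$d\tilde x=A\tilde x\,dt+d\xi+\big(\beta\,dt+(-1)^k\,dN\,B\big)e\,\psi. \tag{6}$$

At both ends of a pulse $\tilde x=x$. So a short shift moves the state by nearly $Kp$, and a short kick moves it by nearly a centered Gaussian vector with the law of $N(1)Be$.

A *probe* consists of $m(k+1)$ consecutive shifts by the unit vectors. The observed increments of $x$ form the columns of an estimate $\hat K$ of $K$. We write $\hat K^+$ for its pseudoinverse, and $s(K)$ for the smallest of the $\min(d,m(k+1))$ singular values of $K$.

**Lemma 1.** *Let $k\ge1$. There are $\ell,\delta_0>0$ such that, if $\delta\le\delta_0$ and $|J(0)|\le\delta^{-1/4}$, then*

$$\mathbb P\big(s(K(\delta))\ge\delta^\ell\mid J(0)\big)\ge0.9.$$

*Proof.* The upper block of $A^{(j-1)}B$ is unconstrained. Choosing these blocks in turn, we can give the upper blocks of $B_1,\dots,B_k$ any values. So some maximal minor $P(J)$ of $K$ is a nonzero polynomial, of degree $g$ say.

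Given $J(0)$, Taylor's formula reads

$$\sigma^{(i)}(\delta)=\text{const}+\delta^{k-i-1/2}(\Gamma_i+\epsilon_i),\qquad i<k.$$

Here $\Gamma$ has a fixed nondegenerate Gaussian law on $\mathcal S^k$. Also $|\epsilon|\le C\delta^{1/2}\sup_{[0,\delta]}|f(J)|$, which tends to $0$ in probability, uniformly over $|J(0)|\le\delta^{-1/4}$.

Translation does not alter the top-degree part of $P$. Hence $P(J(\delta))=c_\delta Q(\Gamma+\epsilon)$, where $c_\delta\ge c\delta^{kg}$ and $Q$ has degree at most $g$ and a coefficient vector of norm $1$. Such $Q$ form a compact set, and $Q(\Gamma)\ne0$ almost surely for each of them. So there is $\eta>0$ such that $\mathbb P(|Q(\Gamma+\epsilon)|\ge\eta)\ge0.95$ for all these $Q$ and all small $\delta$.

Finally, $|P|\le s(K)|K|^{d-1}$, and $|K(\delta)|\le\delta^{-C}$ with probability at least $0.95$. ∎

### B. Removing the fat tail

**Theorem 1.** *If $n\le0$, then for every $M$ there is a state feedback such that*

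$$\sup_{t\ge0}\mathbb P\big(|x(t)|+|u(t)|>r\big)\le C\exp(-r^c)\qquad(r\ge1).$$

*Proof.* If $k=0$, then $B=I$. Take $u=-|x|^2x$. The function $V=\exp\sqrt{1+|x|^2}$ satisfies $\operatorname{dr}V\le C-V$, so $\sup_t\mathbb EV<\infty$.

Let $k\ge1$. The feedback works in consecutive rounds. A round starting at $x$ has *level* $r=\max(r_0,\lceil|x|\rceil)$. It uses $\delta=r^{-4}$, $h=r^{-a}$, and a rescaled fixed bump $\chi$. The integers $a$ and then $r_0$ will be taken large.

Probes are started at the next $r$ points of the grid $\delta\mathbb Z$. After the first probe with $s(\hat K)\ge\delta^\ell/2$, we shift by $p=-\hat K^+x$ and end the round. The round also ends after $r$ unsuccessful probes, and it is aborted if $|x|$ reaches $r^{a(k+1)}$. Thus it lasts at most $2r^{-3}\le\frac14$. Throughout it, $|x|+|u|\le r^{a'}$ for a fixed integer $a'$.

Fix $t$ and let $I=[t-1,t+1]\cap[0,\infty)$. Call the level $r$ *good* if both of the following hold.

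- On $I$, the size of $J$ and the $\frac13$-Hölder seminorms of $J$ and $\xi$ are at most $r$.
- Any $r$ consecutive points of $\delta\mathbb Z\cap I$ include one where $s(K)\ge\delta^\ell$.

By Lemma 1 and the Markov property, level $r$ fails to be good with probability at most $Ce^{-cr}+3r^410^{1-r}$. So all levels from some random integer $R\ge r_0$ onward are good, and $R$ has an exponential tail, uniformly in $t$.

Consider a round of good level inside $I$. In this paragraph the exponents $C$ do not depend on $a$. Over the round $\int|A|\le1$, and $K$ and its Hölder seminorm are at most $r^C$. Eq. (5) and Gronwall's inequality give $|\tilde x|\le r^C$ during the probes. Hence $|p|\le r^C$, and $|\tilde x|\le r^C$ during the final shift as well. Each shift therefore moves the state by $Kp+O(r^Ch^{1/3})$, with $K$ taken at the grid point. In particular $|\hat K-K|\le r^Ch^{1/3}$. Also $|x|\le r^Ch^{-k}$. For large $a$ the round is not aborted and some probe succeeds. Since $n\le0$, we have $\hat K\hat K^+=I$, so the final state is

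$$(K-\hat K)p+O(r^Ch^{1/3}).$$

Its norm is at most $1$ for large $a$.

Consequently every round inside $I$ is followed by one of level at most $R^{a'}$. Rounds cannot accumulate: the levels are locally bounded, an aborted round raises the level, and any other round lasts at least $h$. The round in progress at time $t$ is either the first one or has its predecessor inside $I$. Hence

$$|x(t)|+|u(t)|\le\max\big(R^{a'},\lceil|x(0)|\rceil\big)^{a'},$$

and the bound follows. ∎

### C. Using recurrence when $n=1,2$

If $n\ge1$, shifts miss $n$ directions. Kicks drive a random walk in those directions, and this walk is recurrent when $n\le2$. Put

$$q_0=2,\qquad q_k=1\quad(k\ge1),\qquad \Theta(r)=\frac{r^{q_k}}{\log(\mathrm e+r)}.$$

**Theorem 2.** *If $n\in\{1,2\}$, then for every $M$ there is a state feedback with*

$$\mathbb E\int_0^T\Theta(|x|)\,dt\le C(1+T).$$

*It is M$q$P-stable for every $q<q_k$.*

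Call $\int\Theta(|x|)\,dt$ the *cost*. The function $\Theta$ is increasing, and $\Theta(br)\le b^{q_k}\Theta(r)$ for $b\ge1$. We first show that pulses can be made cheap.

**Lemma 2.** *The profiles $\chi,\psi$ can be chosen so that, as $h\to0$,*

$$\sum_{0\le i<k}\int\Theta(|\chi^{(i)}|)+\sum_{0\le i\le k}\int\Theta(|\psi^{(i)}|)\to0.$$

*Proof.* For $k=0$, a rescaled bump gives $\int\Theta(\psi)\le h\,\Theta(Ch^{-1/2})\to0$.

Let $k\ge1$. A *$(j,\epsilon)$-step* is a smooth nondecreasing $\zeta$ that rises from $0$ to $1$ inside $(0,\epsilon)$ and satisfies $\sum_{i=1}^j\int\Theta(|\zeta^{(i)}|)\le\epsilon$. Such steps exist for $j=0$. Given a $(j,h^2/4)$-step with $h<1$, put

$$\chi(t)=\frac2h\big(\zeta(t)-\zeta(t-h/2)\big).$$

Then $\chi\ge0$ is supported in $(0,h)$, has integral $1$, and

$$\sum_{i=0}^j\int\Theta(|\chi^{(i)}|)\le h\,\Theta(2/h)+h\to0.$$

The primitive of $\chi$ is therefore a $(j+1,\epsilon)$-step once $h$ is small. By induction, steps exist for all $j$ and $\epsilon$. Take the $\chi$ above with $j=k$, and set $\psi=\chi/\|\chi\|_2$. Since $\|\chi\|_2\ge h^{-1/2}\ge1$, the same bound holds for $\psi$. ∎

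**Lemma 3.** *Let $n\in\{1,2\}$, $R\ge1$ and $\epsilon>0$. There is a state feedback of duration at most $\epsilon$ with the following property. From any initial condition with $|x|,|J|\le R$, with probability at least $\frac12$ it ends with $|x|\le1$ and costs less than $\epsilon$.*

*Proof.* Fix a unit vector $e$. The feedback has four steps.

1. Wait for a time $\delta$.
2. Probe, and let $\hat\Pi=I-\hat K\hat K^+$.
3. Kick by $e$ until $|\hat\Pi x|\le\frac12$ between kicks, using at most $L$ kicks.
4. Shift by $-\hat K^+x$.

Choose $\delta\le\epsilon/2$ so small that $\delta\,\Theta(2R)\le\epsilon/2$ and the following has probability at least $0.8$: we have $|x|,|J|\le2R$ during Step 1, and $s(K)\ge\delta^\ell$ at its end. This is possible by Lemma 1. For $k=0$ we have $s(K)=1$ and may take $\ell=1$.

The resulting pairs $(x,J)$ lie in a compact set. Condition on one of them, freeze $K$ at its value there, and let $\Pi=I-KK^+$. This projection has rank $n$.

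Imagine all $L$ kicks performed. The integrals $\kappa_i=(-1)^k\int\psi\,dN\,Be$ over the successive kicks are independent, each with the law of $N(1)Be$. This law is nondegenerate by Eq. (3). So $\Pi(x+\kappa_1+\dots+\kappa_i)$ is a centered nondegenerate Gaussian walk in dimension $n\le2$. Such a walk visits every open ball almost surely [18].

The probability that the walk enters the open ball of radius $\frac14$ within $L$ steps is lower semicontinuous in $(x,J)$ and increases to $1$ with $L$. By compactness, one $L$ makes it exceed $0.9$ on the whole set.

Now let $h\to0$ with $L$ fixed. All limits are in probability, uniformly on the compact set. By Eqs. (5) and (6), and because $\int\psi\le\sqrt h$, the process $\tilde x$ stays bounded in probability. Each shift moves the state by $Kp+o(1)$, and each kick moves it by $\kappa_i+o(1)$. Thus $\hat K\to K$ and $\hat\Pi\to\Pi$, and the probe changes $\Pi x$ by $o(1)$.

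With probability at least $0.9-o(1)$, Step 3 therefore stops with $|\hat\Pi x|\le\frac12$. Step 4 then leaves the state $\hat\Pi x+o(1)$. By Lemma 2 and the formulas for $x-\tilde x$, the cost of Steps 2–4 tends to $0$. For small $h$ the success probability exceeds $0.8\cdot0.8>\frac12$. ∎

*Proof of Theorem 2.* Keep $u=0$ until $|x|\ge2$. Then begin an *episode*, which ends when $|x|$ first equals $1$, and repeat. The $j$th round of an episode runs Lemma 3 with $R=j+\lceil|x|\rceil$ and $\epsilon=2^{-j}$. It is aborted if its cost reaches $2^{-j}$.

An episode has duration at most $1$ and cost at most $1$. The path of $J$ is bounded during it, so $|J|\le R$ for all large $j$. From then on each round succeeds with conditional probability at least $\frac12$. By the conditional Borel–Cantelli lemma, the episode ends after finitely many rounds almost surely.

While the controller is idle, $|x|\le2$. There $|x|^2$ has bounded volatility and drift at most $C(1+|J|)$. So the expected sum of its increments over the idle periods before time $T$ is at most $CT$. A complete idle period between episodes contributes $3$, and any other idle period contributes at least $-4$. Apply this bound up to the start of the $i$th episode and let $i\to\infty$. The expected number of episodes begun by time $T$ is at most $C(1+T)$. The feedback is thus defined for all time, and the cost bound follows. ∎

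## IV. Fat Tails

From here on the dynamic matrix is $M+\lambda I$ with $\lambda\ge0$, and we keep the notation $A=M+\sigma$. Constants do not depend on $\lambda$, on $q$, or on the control. Only the equation for $y$ will be used.

### A. White noise

**Theorem 3.** *Let $k=0$ and $n\ge1$. Then $q^*(M)<\infty$. Moreover, $q^*(M+\lambda I)\le2$ for all large $\lambda$.*

*Proof.* By Eq. (3), the covariance rate $\Sigma(x)$ of $y$ satisfies $\Sigma(x)\ge(c|x|^2+1)I$. For $q\ge2$, Itô's formula gives

$$\begin{aligned}\operatorname{dr}|y|^q&\ge q|y|^{q-2}\Big[\lambda|y|^2-|M||x||y|+\tfrac{q-1}2\big(c|x|^2+1\big)\Big]\\&\ge q|y|^{q-2}\Big[\Big(\lambda+\tfrac{c(q-1)}4-\tfrac{|M|^2}c\Big)|y|^2+\tfrac12\Big].\end{aligned} \tag{7}$$

Suppose a control is M$q$P-stable. Then $\mathbb E\int_0^T|x|^q<\infty$ for every $T$. The Burkholder–Davis–Gundy inequality gives $\mathbb E\sup_{[0,T]}|y|^q<\infty$. Together with Hölder's inequality, it then shows that the local martingale part of $|y|^q$ is a martingale.

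If the coefficient of $|y|^2$ in the second line of Eq. (7) is positive, $\mathbb E|y|^q$ grows exponentially, since $y$ is not identically zero. This contradicts stability. The coefficient is positive for $\lambda=0$ and large $q$, and for $q=2$ and large $\lambda$. ∎

### B. Colored noise

**Theorem 4.** *Let $k\ge1$ and $n\ge1$.*

*(i) For every $M$, $q^*(M)<\infty$.*

*(ii) If the noise is isotropic, then $q^*(M+\lambda I)\le1+C/\lambda$ for all $\lambda>0$.*

*(iii) If the noise is isotropic, $n\ge3$ and $\lambda$ is large, then under every control $|x(t)|$ grows at least exponentially, almost surely. In particular $q^*(M+\lambda I)=0$.*

The proof follows the part of the state that shifts cannot reach. Write the upper rows of $A$ as $[F,\ b]$, so that

$$dy=(\lambda y+Fy+bv)\,dt+d\xi_y.$$

Put $b_0=b$, $b_{j+1}=\dot b_j-Fb_j$, and $U=[b_0,\dots,b_{k-1}]$. Let $E_0,\dots,E_{k-1}$ be the block columns of $I_{km}$, and $E=E_{k-1}$. Let $S$ be the shift matrix with $SE_j=E_{j+1}$ and $SE=0$. Then

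$$dU=(FU+US)\,dt+(\theta\,dt+dN_b)E^T, \tag{8}$$

where $\theta$ is a continuous function of $J$ of polynomial growth.

Where $G=U^TU$ is invertible, let $\Pi$ now be the orthogonal projection onto the $n$-dimensional complement of the range of $U$. Set

$$z=\Pi y,\qquad\rho=|z|^2,\qquad H=UG^{-1}E,\qquad w=H^Ty.$$

The number $\rho$ is the minimum of $|y-U\hat w|^2$, attained at $\hat w=G^{-1}U^Ty$. Minimizing to second order in a perturbation $\Delta$ of $U$ changes it by

$$-2z^T\Delta\hat w+|\Pi\Delta\hat w|^2-|G^{-1/2}\Delta^Tz|^2+2z^T\Delta G^{-1}U^T\Delta\hat w.$$

Since $z^TU=0$, and in particular $z^Tb=0$, Itô's formula gives

$$\begin{aligned}d\rho&=\big(2\lambda\rho+2z^TFz-2z^T\theta w+\mathcal I+n\big)dt-2z^TdN_b\,w+2z^Td\xi_y,\\\mathcal I&=\mathbb E_X\big[|\Pi Xw|^2-|HX^Tz|^2+2z^TXH^TXw\big].\end{aligned} \tag{9}$$

The variable $v$ has disappeared. The controller acts on $\rho$ through $w$, which also multiplies the noise.

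We note for later use that $\rho$ cannot vanish throughout a time interval on which $G$ is invertible. On such an interval its martingale part would be constant and its drift at least $n$.

The next lemma provides a region of noise values in which the dynamics stretches $z$. The noise that moves $J$ across the boundary of this region is never fully correlated with the noise in Eq. (9).

We first change units. The process $\sqrt\mu\,x(t/\mu)$ solves a system of the same type. In it, $M$ and $\lambda$ are divided by $\mu$, and the covariance of $N$ is multiplied by $\varepsilon^2=\mu^{-2k-1}$. In proving (i) and (ii) we may thus take $\varepsilon$ as small as we like.

**Lemma 4.** *For small $\varepsilon$ there is a polynomial $\phi(J)$, positive somewhere, such that $\mathcal D=\{\phi\ge0\}$ is compact and the following hold on $\mathcal D$.*

*(a) $G$ is invertible. For every vector $z$, $z^TFz\ge\frac34|z|^2$ and $\mathbb E_X|HX^Tz|^2\le\frac12|z|^2$.*

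*(b) The martingale part of $\phi$ has the form $\langle U\Gamma,dN_b\rangle+\langle\Gamma',dN_0\rangle$, where $N_0$ is a Brownian motion independent of $N_b$ and $\xi$.*

*(c) $\operatorname{dr}\phi\ge-C(\phi+\operatorname{vol}\phi)$.*

*Proof. Coordinates.* Let $\Lambda$ be the linear map with $\Lambda(N_b(1))=\mathbb E[N(1)\mid N_b(1)]$. It does not depend on $\varepsilon$. Then $N_0=N-\Lambda(N_b)$ is independent of $N_b$. It is nondegenerate in $\mathcal S_0$, the subspace of $\mathcal S$ with zero upper right block.

Put $A_0=A-\Lambda(b)$. Choose $A_*\in M+\mathcal S$ with upper rows $[I,\ 0]$; a trace constraint can be met in the lower right block. Let

$$Z=(A_0-A_*,\dot A_0,\dots,A_0^{(k-1)})\in\mathcal S_0^k.$$

The map $J\mapsto(Z,U)$ is a triangular polynomial bijection with polynomial inverse. The process $Z$ is a chain of integrators, forced only in its last component. By Eq. (8),

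$$\begin{aligned}dG={}&\big(\mathcal TG+U^T(F+F^T-2I)U+E\,\mathbb E[X^TX]E^T\big)dt\\&+U^T(\theta\,dt+dN_b)E^T+E(\theta\,dt+dN_b)^TU,\end{aligned}$$

where $\mathcal TG=2G+S^TG+GS$. The second line lies in the space $\mathcal R$ of matrices $\Gamma E^T+E\Gamma^T$. Its noise spans $\mathcal R$ when $G$ is invertible.

*Two quadratic forms.* On symmetric matrices, the linear system with generator $\mathcal T$ and input space $\mathcal R$ is controllable. Indeed, $\mathcal R^\perp=\{Y:YE=0\}$ and $\mathcal T^*Y=2Y+SY+YS^T$. If every element of a $\mathcal T^*$-invariant subspace annihilates $E_j$, then every element also annihilates $S^TE_j=E_{j-1}$. So the only such subspace inside $\mathcal R^\perp$ is zero.

Pole placement and the Lyapunov equation now give a positive definite quadratic form $Q_1$ such that

$$DQ_1(Y)[\mathcal TY]\le-Q_1(Y)\quad\text{whenever }DQ_1(Y)\text{ vanishes on }\mathcal R.$$

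Let $Q_2$ be a form with the same property for the chain of integrators.

Let $G_*$ have the blocks

$$(G_*)_{jl}=I_m\int_{-1}^1(\mathrm it-1)^j(-\mathrm it-1)^l\,dt,\qquad0\le j,l<k.$$

It is real and positive definite. The blocks of $\mathcal TG_*$ with $j,l\le k-2$ vanish, so $\mathcal TG_*\in\mathcal R$.

*The function.* For small $\eta>0$ put

$$\phi=1-\eta^{-2}Q_1(\eta^{-4}G-G_*)-\eta^{-4}Q_2(Z).$$

The set $\mathcal D$ is compact. Since $d-m\ge km$, we have $\phi=1$ somewhere. On $\mathcal D$,

$$\eta^{-4}G=G_*+O(\eta),\qquad |U|+|Z|+|F-I|=O(\eta^2).$$

This gives (a), for $\eta$ small and then $\varepsilon$ small. Property (b) holds because $\phi$ depends on $U$ only through $G$.

Consider a point of $\mathcal D$ with $\operatorname{vol}\phi=0$. There $DQ_1$ and $DQ_2$ vanish on their input spaces. The terms containing $\theta$, $f$ and $\mathcal TG_*$ therefore drop out of the drift, leaving

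$$\operatorname{dr}\phi\ge1-\phi-C\eta-C_\eta\varepsilon^2.$$

These constants do not depend on $M$, $f$ or $\varepsilon$. Choose $\eta$ and then $\varepsilon$ small. The drift is now positive wherever $\phi=\operatorname{vol}\phi=0$. Continuity and compactness give (c). ∎

*Proof of Theorem 4(i) and (ii).* Take $q>1$, $\nu\ge3$ and $\epsilon\in(0,1)$. Put

$$r=(\rho+\epsilon)^{1/2},\qquad V_\epsilon=r^q\phi^\nu\ \text{ on }\mathcal D,\qquad V_\epsilon=0\ \text{ elsewhere}.$$

This is a $C^2$ function of $(J,y)$. By Eq. (9), $(\operatorname{vol}\rho)^2\le4\rho\,(\mathbb E_X|\Pi Xw|^2+n)$. Together with Lemma 4(a), this yields

$$\operatorname{dr}r\ge\frac{(\lambda+\frac12)\rho-C|z||w|}{r}\qquad\text{on }\mathcal D.$$

Where $\phi>0$, define

$$\mathsf a=\frac{q\,\big(\mathbb E_X(z^TXw)^2\big)^{1/2}}{r^2}\ge\frac{cq|z||w|}{r^2},\qquad\mathsf b=\frac{\nu\operatorname{vol}\phi}{\phi}.$$

Let $\varrho$ be the largest correlation between $\langle\Gamma_1,X\rangle$ and $\langle\Gamma_2,X\rangle$ over orthonormal pairs $\Gamma_1,\Gamma_2$. By nondegeneracy $\varrho<1$, and $\varrho=0$ for isotropic noise. The matrices $zw^T$ and $U\Gamma$ are orthogonal. By Lemma 4(b), the covariation rate of $r^q$ and $\phi^\nu$ is therefore at least $-\varrho\,\mathsf{ab}\,V_\epsilon$. Using Lemma 4(c), we obtain

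$$\begin{aligned}\frac{\operatorname{dr}V_\epsilon}{V_\epsilon}\ge{}&q\Big(\lambda+\frac12\Big)\frac\rho{r^2}\\&+\frac{q-1}{2q}\mathsf a^2+\frac{\nu-1}{2\nu}\mathsf b^2-\varrho\,\mathsf{ab}-C(\mathsf a+\mathsf b+\nu).\end{aligned} \tag{10}$$

For (i), fix $\nu$ with $1-1/\nu>\varrho$. For $q\ge\nu$ the second line of Eq. (10) is at least $-C$. Set $\kappa=q/2-C$.

For (ii), take $\nu=3$. Since $\varrho=0$, the second line is at least $-Cq/(q-1)$ for every $q>1$. Set $\kappa=q\lambda-Cq/(q-1)$.

Suppose that $\kappa>0$ and that some control is M$q'$P-stable with $q'>q$. Because the noise is colored, we have the pathwise bound

$$\sup_{[0,T]}|y|\le|y(0)|+\sup_{[0,T]}|\xi|+\Big(\lambda+\sup_{[0,T]}|A|\Big)\int_0^T|x|\,dt.$$

Hölder's inequality gives $\mathbb E\sup_{[0,T]}|y|^q<\infty$. This is the step that fails for white noise when $q<2$.

The volatility of $V_\epsilon$ is bounded by a constant multiple of $(1+|y|)^q$, so its local martingale part is a martingale. Take expectations and let $\epsilon\to0$ by dominated convergence. The limit $V_0$ satisfies

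$$\mathbb EV_0(t)\ge\mathbb EV_0(t_0)+\kappa\int_{t_0}^t\mathbb EV_0(t')\,dt'.$$

With positive probability $\phi(J(0))>0$, and $\rho$ cannot then vanish on an initial interval. So $\mathbb EV_0(t_0)>0$ for some $t_0$. Since $V_0\le|x|^q$, the moment $\mathbb E|x|^q$ grows exponentially, a contradiction.

Thus $q^*\le q$ whenever $\kappa>0$. This happens for large $q$ in case (i), and for $q>1+C/\lambda$ in case (ii). ∎

### C. Escape

**Lemma 5.** *Let $\omega>0$ be an Itô process on a stochastic interval starting at $t_0$, and put $\varsigma=\operatorname{vol}\log\omega$. Suppose that, for a constant $c>0$ and a continuous process $\vartheta\ge0$,*

$$\operatorname{dr}\log\omega\ge\lambda-\vartheta(1+\varsigma)+2c\,\varsigma^2.$$

*Then on that interval*

$$\log\frac{\omega(t)}{\omega(t_0)}\ge\int_{t_0}^t\Big(\lambda-\vartheta-\frac{\vartheta^2}{4c}\Big)dt'-W,$$

*where, conditionally on the past at $t_0$, $\mathbb P(W>r)\le \mathrm e^{-2cr}$.*

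*Proof.* Use $\vartheta\varsigma\le c\varsigma^2+\vartheta^2/(4c)$. Let $\mathfrak m$ be the martingale part of $\log\omega$ started at $t_0$, and put $W=\sup(-\mathfrak m-c\langle\mathfrak m\rangle)$. Apply the maximal inequality to the positive local martingale $\exp(-2c\,\mathfrak m-2c^2\langle\mathfrak m\rangle)$. ∎

*Proof of Theorem 4(iii).* Let $\omega$ be the volume spanned by $y$ and the columns of $U$. It is continuous, and $\omega^2=\rho\det G$ where it is positive. For isotropic noise, $H^Tz=0$ gives

$$\mathcal I=\alpha\big(n|w|^2-\rho|H|^2\big).$$

The perturbation $\Delta=XE^T$ changes $\frac12\log\det G$, to second order, by

$$\langle H,X\rangle+\tfrac12|\Pi XH^T|^2-\tfrac12\operatorname{tr}\big[(H^TX)^2\big].$$

The quadratic terms have mean $\frac\alpha2(n-1)|H|^2$. Combining this with Eqs. (8) and (9),

$$\begin{aligned}\operatorname{dr}\log\omega&=\lambda+\frac{z^TFz}\rho+\operatorname{tr}\big[(I-\Pi)F\big]+\Big\langle H-\frac{zw^T}\rho,\theta\Big\rangle+\frac{n-2}2\,\varsigma^2,\\\varsigma^2&=\alpha|H|^2+\frac{\alpha|w|^2+1}\rho.\end{aligned}$$

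Since $n\ge3$, Lemma 5 applies with $c=\frac14$ and $\vartheta=C(1+|J|)^C$.

Almost surely $G(0)$ is invertible, so $\omega(t_0)>0$ at some rational $t_0$. Apply the lemma from $t_0$ until the first zero of $\omega$. Its lower bound is finite on bounded intervals, so there is no such zero. By the ergodic theorem,

$$\liminf_{t\to\infty}\frac1t\log\omega(t)\ge\lambda-\mathbb E(\vartheta+\vartheta^2),$$

which is positive for large $\lambda$. Finally, $\omega\le C(1+|J|)^C|x|$, and $\log(1+|J(t)|)=o(t)$ almost surely. So $|x|$ grows exponentially, and Fatou's lemma excludes M$q$P stability for every $q>0$. ∎

## V. A Bellman Equation for White Noise

Let $k=0$ and $n\ge3$. A kick by $e$ moves $y$ by a Gaussian vector with covariance $\Sigma_e=\operatorname{Cov}(Xe)$. If the noise is anisotropic, the controller may gain by varying $e$. The corresponding Bellman equation is

$$\max_{|e|=1}\operatorname{tr}\big(\Sigma_eD^2\Phi(y)\big)=0,\qquad y\in\mathbb R^n\setminus\{0\}. \tag{11}$$

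It is uniformly elliptic and positively homogeneous. Armstrong, Sirakov and Smart [16, Theorem 3 and Remark 1.3] associate with such an equation a *scaling exponent* $\gamma>-1$ and a viscosity solution $\Phi$ with these properties:

- If $\gamma>0$, then $\Phi$ is positive and homogeneous of degree $-\gamma$.
- If $\gamma\le0$, then $\Phi(y)\to-\infty$ as $|y|\to\infty$.

The left side of Eq. (11) is convex in $D^2\Phi$, so $\Phi$ is $C^2$ by the Evans–Krylov theorem [19, Ch. 6]. If the noise is isotropic, or if $m=1$, the equation is linear and $\gamma=n-2$.

**Theorem 5.** *Let $k=0$ and $n\ge3$. If $\gamma\le0$, the conclusion of Theorem 2 holds for every $M$. If $\gamma>0$ and $\lambda$ is large, then under every control $|x(t)|$ grows at least exponentially, almost surely, and $q^*(M+\lambda I)=0$.*

*Proof. Case $\gamma\le0$.* The bound $n\le2$ was used only in Step 3 of Lemma 3. Here $K=B$, and that step has to make $|y|$ small. It suffices to show the following for each $R_1$: from $\frac14\le|y|\le R_1$, a bounded number of kicks by bounded vectors reaches $|y|<\frac13$ with probability at least $0.9$, for all small $h$.

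Since $\Phi\to-\infty$, there are $R_2>R_1$ and a $C^2$ function $\Psi\ge0$ on $\mathbb R^n$, constant outside a ball, such that:

- $\Psi=c_1-c_2\Phi$ on the annulus $\mathcal A=\{\frac14\le|y|\le R_2\}$;
- $\Psi\le0.01$ for $\frac14\le|y|\le R_1$;
- $\Psi\ge1$ for $|y|\ge R_2$.

Let $e(y)$ be a measurable maximizer in Eq. (11). From the current value $y_i$, kick by $\tau e(y_i)$, for $i<L=\lceil T/\tau^2\rceil$. Let $\bar y_i$ be $y_0$ plus the upper blocks of the stochastic integrals $\int\psi\,dN\,B\,\tau e(y_j)$, $j<i$. Its increments are conditionally centered Gaussian with covariance $\tau^2\Sigma_{e(y_i)}$. By Eq. (6), $\max_i|y_i-\bar y_i|\to0$ in probability as $h\to0$.

Let $\iota$ be the first $i$ at which $\bar y_i\notin\mathcal A$, or $|y_i-\bar y_i|>\tau$, or $i=L$. Before $\iota$, Eq. (11), Taylor's formula and uniform continuity of the Hessians show that each step changes $\Psi(\bar y_i)$ by $o(\tau^2)$ in conditional mean. Also, the largest of the $L$ steps tends to $0$ in $L^2$ as $\tau\to0$. For fixed $T$, optional stopping therefore gives

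$$\mathbb E\Psi(\bar y_\iota)\le0.01+o(1),\qquad c\tau^2\,\mathbb E\iota\le\mathbb E|\bar y_\iota|^2\le2R_2^2+o(1),$$

uniformly in $h$. Choose $T$ large, then $\tau<\frac1{12}$ small, then $h$ small. Each of the events $\iota=L$, $|\bar y_\iota|>R_2$ and $\max_i|y_i-\bar y_i|>\tau$ then has probability at most $0.03$. Outside them, $|y_\iota|<\frac13$.

*Case $\gamma>0$.* The function $\omega=\Phi^{-1/\gamma}$ is homogeneous of degree one and comparable to $|y|$. With $g=\nabla\log\omega$ we have $g^Ty=1$ and

$$D^2\log\omega=\gamma\,gg^T-\frac{D^2\Phi}{\gamma\,\Phi}.$$

The covariance rate of $y$ is $\Sigma(x)=\Sigma_v+O(|x||y|+1)$, and $\operatorname{tr}(\Sigma_vD^2\Phi)\le0$ by Eq. (11). By Eq. (3), $\varsigma^2=g^T\Sigma(x)g\ge c|x|^2/|y|^2$. Therefore

$$\operatorname{dr}\log\omega\ge\lambda-C(1+\varsigma)+\tfrac\gamma2\varsigma^2\qquad\text{while }|y|\ge1.$$

Take $\lambda$ large. By Lemma 5 there is $R$ such that, from any stopping time with $|y|\ge R$, with conditional probability at least $\frac12$ the norm $|y|$ never returns to $1$ and grows exponentially. By Eq. (7), $\operatorname{dr}|y|^2\ge1$. So $|y|$ reaches $R$ in finite time, both initially and after each return. Almost surely one of these attempts succeeds. Fatou's lemma gives $q^*=0$. ∎

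## VI. Synthesis

### A. General model

**Theorem 6.** *Consider the model of Section II.*

*(a) For every $M$, $q^*(M)=\infty$ if and only if $m(k+1)\ge d$.*

*(b) For isotropic noise, $\inf_Mq^*(M)$ equals $\infty$ if $n\le0$, and $0$ if $n\ge3$. If $n\in\{1,2\}$, it equals $2$ for white noise and $1$ for colored noise.*

*(c) For white noise of any nondegenerate covariance and $m<d$, $\inf_Mq^*(M)=2$ if $n\le2$, or if $n\ge3$ and $\gamma\le0$. In these cases $q^*(M)=2$ for every $M$ that admits no M$2$P-stable control. If $n\ge3$ and $\gamma>0$, the infimum is $0$.*

*All of these statements remain true if only state feedbacks are allowed.*

*Proof.* Part (a) follows from Theorems 1, 3 and 4(i). In (b) and (c), the lower bounds come from Theorems 1, 2 and 5, which use state feedbacks. The upper bounds come from Theorems 3, 4 and 5, which cover all controls. If $q^*(M)>2$, then some control is M$2$P-stable, which gives the remaining claim in (c). ∎

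### B. Swimmers

Take a swimmer with one thrust direction in an isotropic three-dimensional flow. The last row of $M$ can be absorbed into $u$, so requiring a traceless mean gradient changes nothing. Noise of order $k=0,1,2$ gives $n=2,1,0$. The guaranteed exponents are $2$, $1$ and $\infty$, respectively. So the guarantee is not monotone in the smoothness of the flow. The white-noise substitute, proposed in [8] for slow control, does not extend to unrestricted control, however short the correlation time is.

**Corollary.** *Consider the Batchelor–Kraichnan flow with $M=0$, $d\in\{2,3\}$ and $m<d$. Then $q^*=2$ for every $D>0$. If $d=3$ and $m=1$, no constant linear feedback is M$q$P-stable for any $q>0$.*

*Proof.* The process $y$ is a local martingale with covariance rate at least $I$. An M$2$P-stable control would give $\mathbb E|y(t)|^2\ge t$, which is absurd. So $q^*=2$ by Theorem 6(c).

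For $d=3$ and $m=1$, the covariance rate is $(1+4D|x|^2)I_2-2Dyy^T$. Hence

$$\operatorname{dr}\log(1+D|y|^2)=2D\,\frac{1+4D|x|^2-D|y|^2+D^2|y|^4}{(1+D|y|^2)^2}\ge2D.$$

Under linear feedback, second moments are finite on bounded intervals, so we may take expectations. We get $\mathbb E\log(1+D|y(t)|^2)\ge2Dt$. By Jensen's inequality, every positive moment grows exponentially. ∎

## Conclusions and Path Forward

For nondegenerate white or diffusive multiplicative noise, the integer $d-m(k+1)$ decides whether control can make all moments finite. Each order of smoothness of the noise lets the inputs reach $m$ more directions. For isotropic noise, recurrence of a random walk in the remaining directions decides whether any positive exponent can be guaranteed. That exponent is then $2$ for white noise and $1$ for colored noise.

Three questions remain open here. First, for anisotropic colored noise with $n\ge1$, we have shown that $q^*$ is finite, and at least $1$ when $n\le2$, but we have not computed its infimum. Second, the feedback of Theorem 2 uses very sharp pulses, and we give no moment bound on its effort; the limits under a bandwidth or power constraint may be lower. Third, the thermal networks of [8] have sparse, hence degenerate, noise and lie outside our assumptions. There one expects the count $m(k+1)$ to be replaced by a quantity that depends on the graph.
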